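# Number of Hidden Nodes in Neural Quantile Approximation for Linear Probabilistic Constrained Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article studies how many nodes a single-hidden-layer network needs to approximate the quantile function of a linear probabilistic constraint uniformly in the decision. The constraint has a fixed number of components with bounded densities and first moments, and its law is otherwise arbitrary. Suppose that, for every decision, the quantile is within ε/9 of a polynomial of degree n in the risk level, on a fixed interval of levels. Then d·e^{O(n)}ε^{−O(1)} sigmoid nodes generated from samples achieve error ε in dimension d. When d ≥ ε^{−2}, exponential dependence on the degree is necessary in the worst case, even with unrestricted weights and activations. For bounded random coefficients plus independent noise with a finite mean and a positive, bounded, continuous density, the worst-case width is polynomial for every coefficient bound if and only if the density is real analytic. Consequences for interval predictor models (IPMs) are given.**

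***Index Terms*— Network width, probabilistic constraints, quantile function, ridge functions, sample-based approximation.**

## I. Introduction

Probabilistic constrained programs (PCPs) ask for the cheapest decision whose risk of violating a random constraint is at most a prescribed level [1]. The risk rarely has a closed form, so it is usually estimated from samples, as in the scenario approach [2] and the sample average approach [3]. Peña-Ordieres *et al.* [4] rewrote the constraint through a quantile, which is less flat than a probability. Shen *et al.* [5] then fitted a single-hidden-layer sigmoid network to the empirical quantile. Their convergence analysis uses the universal approximation theorem and gives no bound on the number of nodes.

This leaves open what the passage from probability to quantile costs. For one linear constraint in $d$ variables, the probability function is an average of threshold nodes, so Barron's sampling argument [6] approximates it within $\epsilon$ by $O(d/\epsilon^2)$ nodes. The quantile is defined only implicitly by this function, and the argument does not apply to it.

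The closest quantitative results concern other targets. For Lipschitz radial functions, Safran *et al.* [7] obtained width $\exp(O(\epsilon^{-9}\log(d/\epsilon)))$. Venturi *et al.* [8] lowered the power from 9 to 5 and treated more general compositions. In these bounds the power of $d$ grows with the accuracy. Exponential lower bounds were proved on unbounded domains [9] and under bounds on the weights [10], [11]. Recent ones allow unrestricted weights on compact domains that grow with $d$ [12], [13].

This article shows that the width needed in the *decision variable* is governed by the polynomial degree needed in the *risk level*.

1) For a fixed number of affine components with bounded densities and first moments, degree $n$ gives width $d\,e^{O(n)}\epsilon^{-O(1)}$ (Theorem 1). The width is linear in $d$, and the coefficients need be neither independent nor bounded.
2) Every increasing bi-Lipschitz dependence on the level occurs in a constraint that, for $d\ge\epsilon^{-2}$, needs width exponential in the corresponding degree on a smaller interval (Theorem 2).
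3) For bounded coefficients and independent additive noise satisfying Assumption 2, the worst-case width characterizes the smoothness of the noise (Theorem 3). Gaussian noise allows width $d\,\epsilon^{-O(1)}$. Laplace noise can require $\exp(\Theta(\epsilon^{-1/2}))$ nodes in dimension $\lceil\epsilon^{-2}\rceil$.

Several ideas have earlier sources. Smoothing a quantile in its level comes from kernel quantile estimation [14], and products of Fourier representations are used to flatten networks in [8]. The lower bound uses the partial derivative method [15]. Related comparisons of ridge sums with polynomials, for radial targets, appear in [16] and [17]. The role of analyticity recalls the Wiener–Lévy theorem and its converse [18]. That theorem does not apply here, because the quantile is implicit and the probability function need not have an integrable Fourier transform.

Section II states the problem, and Section III proves the bounds. Section IV summarizes the resulting algorithm. Section V treats IPMs, and Section VI concludes.

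## II. Problem Formulation

The program under study is

$$\min_{u\in\mathcal U}\ J(u)\qquad\text{s.t. }\Pr\{\bar h(u,\delta)\le0\}\ge1-\alpha \tag{1}$$

where $\mathcal U\subseteq\mathbb R^d$, $\alpha\in(0,1)$, $\bar h=\max_{j\le n_h}h_j$, and $h_j(u,\delta)=a_j^Tu+b_j$. The random vector $\delta$ collects all $a_j$ and $b_j$. Put $\tau_0=1-\alpha$ and

$$F(t,u)=\Pr\{\bar h(u,\delta)\le t\},\qquad Q^\tau(u)=\inf\{t\mid F(t,u)\ge\tau\},\qquad q=Q^{\tau_0}.$$

The constraint in (1) is equivalent to $q(u)\le0$. As in [5], the aim is to approximate $q$ uniformly on $\mathcal U$ by

$$\hat H_S(u)=\sum_{i=1}^S\beta_i\,g(w_i^Tu+c_i),\qquad g(x)=\frac1{1+e^{-x}}. \tag{2}$$

All lower bounds will hold for the larger class of *ridge sums* $\sum_{i=1}^Sg_i(w_i^Tu)$, with arbitrary $w_i$ and arbitrary locally bounded Borel functions $g_i$.

For a function $f$ on a compact interval $I$, let $\deg_\epsilon(f;I)$ be the least degree of a polynomial uniformly within $\epsilon$ of $f$. For $s=k+\gamma$ with an integer $k\ge0$ and $0<\gamma\le1$, let $\mathrm{Lip}(s)$ denote the functions whose $k$th derivative is $\gamma$-Hölder. The following results of Jackson and Bernstein are used [19], [20]. In each, $\epsilon\to0$.

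- **(P1)** On bounded subsets of $\mathrm{Lip}(s)$, $\deg_\epsilon(f;I)=O(\epsilon^{-1/s})$ uniformly.
- **(P2)** If $\deg_\epsilon(f;I)=O(\epsilon^{-1/s})$ and $s$ is not an integer, then $f$ is locally in $\mathrm{Lip}(s)$ inside $I$. If $\deg_\epsilon(f;I)=O(\log(1/\epsilon))$, then $f$ is analytic.
- **(P3)** If $x_0$ is interior to $I$ and $s>0$, then $\deg_\epsilon((x-x_0)_+^s;I)\ge c\epsilon^{-1/s}$.

Fix $r>0$ with $I=[\tau_0-r,\tau_0+r]\subset(0,1)$. The *level degree* of the constraint is

$$D(\epsilon)=\sup_{u\in\mathcal U}\ \deg_\epsilon\big(\tau\mapsto Q^\tau(u);\,I\big). \tag{3}$$

Each $u$ may use its own polynomial, so (3) imposes no regularity in $u$. The positive constants $c$ and $C$ may change between occurrences and never depend on $d$ or $\epsilon$.

## III. Width of the Neural Approximation

### A. Upper Bound From the Level Degree

*Assumption 1:* For every $u\in\mathcal U$ and every $j$, the variable $h_j(u,\delta)$ has a density bounded by $K$, and $\mathbb E|h_j(u,\delta)|\le K$.

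In this subsection, constants depend only on $\alpha,r,K,n_h$, and on $s$ where it appears. The first lemma is the sampling argument of [6].

*Lemma 1:* Let $(w_i,c_i,\sigma_i)$, $i\le S$, be independent copies of a random element $(w,c,\sigma)$ of $\mathbb R^d\times\mathbb R\times\{\pm1\}$. With probability at least $1-\eta$,

$$\sup_{u\in\mathbb R^d}\Big|\frac1S\sum_{i=1}^S\sigma_ig(w_i^Tu+c_i)-\mathbb E\,\sigma g(w^Tu+c)\Big|\le C\sqrt{\frac{d+\log(1/\eta)}S}.$$

*Proof (Lemma 1):* For either sign, the sets $\{\sigma=\pm1,\ w^Tu+c\ge y\}$, indexed by $(u,y)$, have Vapnik–Chervonenkis dimension at most $d+2$. Their empirical frequencies therefore satisfy a uniform bound of the stated form [21, Ch. 4]. Integrate this bound using $g(x)=\int\mathbb I(x\ge y)g'(y)\,dy$. □

*Remark 1:* Let $n_h=1$. Under Assumption 1, $\mathbb E\,g(-\kappa h_1(u,\delta))\to F(0,u)$ uniformly as $\kappa\to\infty$. Hence the probability function needs only $O(d/\epsilon^2)$ nodes.

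For $L\ge1$, define the entire function

$$k_L(x)=\frac{\cos Lx-\cos2Lx}{\pi Lx^2}\,e^{-Lx^2}=\frac{e^{-Lx^2}}L\int_L^{2L}\frac{\sin\omega x}{\pi x}\,d\omega. \tag{4}$$

*Lemma 2:* One has $\int|k_L|\le3$ and $\int_{|x|>r}|k_L|\le3e^{-Lr^2}$. Every polynomial $p$ of degree at most $n$ satisfies

$$\Big|\int_{-r}^rk_L(x)p(x)\,dx-p(0)\Big|\le3^ne^{-Lr^2}\max_{[-r,r]}|p|.$$

*Proof (Lemma 2):* Without its Gaussian factor, $k_L$ is twice one Fejér kernel minus another. Both are nonnegative with integral one, which gives the first two bounds.

For the last bound, fix $\omega\ge L$ and integrate

$$\frac{e^{i\omega z}-e^{-i\omega z}}{2\pi iz}\,e^{-Lz^2}p(z)$$

from $-r$ to $r$. Move the path to the lower half of the circle $|z|=r$. Then move the term containing $e^{i\omega z}$ to the upper half, which produces the residue $p(0)$. Put $y=|\operatorname{Im}z|\le r<1/2$. On its own semicircle, each exponential factor has modulus

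$$\exp\big(-\omega y-L(r^2-2y^2)\big)\le e^{-Lr^2}.$$

Bernstein's ellipse inequality gives $|p(z)|\le(1+\sqrt2)^n\max_{[-r,r]}|p|$ on the circle. Adding the two integrals and averaging over $\omega\in[L,2L]$ proves the claim. □

The next lemma expresses the quantile as an average of sigmoids of linear combinations of a few samples.

*Lemma 3:* Suppose that Assumption 1 holds, $0<\epsilon\le1/2$, and $n\ge D(\epsilon)$. There are an integer $m\le C(n+\log(1/\epsilon))$ and a signed measure $\Gamma$ on $\mathbb R^{mn_h}\times\mathbb R$, of total variation $\|\Gamma\|\le e^{Cn}\epsilon^{-C}$, such that

$$\Big|q(u)-\int\mathbb E\,g(\xi^TX(u)+c)\,\Gamma(d\xi,dc)\Big|\le8\epsilon\qquad\forall u\in\mathcal U. \tag{5}$$

Here $X(u)=(h_j(u,\delta_k))_{j\le n_h,\,k\le m}$, with independent samples $\delta_k$. Both $m$ and $\Gamma$ depend only on $\alpha,r,K,n_h,n,\epsilon$.

*Proof (Lemma 3):* *Step 1: Removing the implicit equation.* By Markov's inequality, there is a constant $T$ with $|Q^\tau(u)|\le T$ for all $\tau\in I$ and $u\in\mathcal U$. Fix $u$, and for real $\tau$ put

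$$\bar Q(\tau)=-T+\int_{-T}^T\mathbb I(F(t,u)<\tau)\,dt.$$

This function is bounded by $T$ and equals $Q^\tau(u)$ on $I$. Take $L=C(n+\log(1/\epsilon))$, with $C\ge2$ so large that $(3T+3^n(T+1))e^{-Lr^2}\le\epsilon$. Apply Lemma 2 to the polynomial supplied by (3). Replacing this polynomial by $\bar Q$ costs $3\epsilon$ in the integral and $\epsilon$ at $\tau_0$. Thus $\int k_L(x)\bar Q(\tau_0+x)\,dx$ is within $5\epsilon$ of $q(u)$. By Fubini's theorem,

$$\Big|q(u)-c_0-\int_{-T}^T\Phi(F(t,u))\,dt\Big|\le5\epsilon, \tag{6}$$

where $c_0=-T\int k_L$ and $\Phi(y)=\int_{y-\tau_0}^\infty k_L$. By (4), $\Phi$ is entire and is bounded by $e^{CL}$ on any fixed disc. In particular, its Taylor coefficients at zero satisfy $|\Phi_i|\le e^{CL}$.

*Step 2: Truncating all scales together.* Choose a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{l\in\mathbb Z}\chi(2^lx)=1$ for $x>0$. For $l\in\mathbb Z^{n_h}$ and $|t|\le T$, let

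$$f_l(t,u)=\mathbb E\prod_{j=1}^{n_h}\chi\big(2^{l_j}(t-h_j(u,\delta))\big).$$

No $h_j$ has atoms, so $F=\sum_lf_l$. The $j$th factor is nonzero with probability at most $C2^{-|l_j|}$. This follows from the density bound when $l_j\ge0$, and from the moment bound when $l_j<0$. Consequently,

$$0\le f_l\le C2^{-\|l\|_1/n_h}.$$

Introduce a complex variable $\zeta$ and set

$$F_\zeta(t,u)=\sum_l\zeta^{1+\|l\|_1}f_l(t,u).$$

This function is holomorphic near the disc $|\zeta|\le\varrho:=2^{1/(2n_h)}$ and is bounded there by a constant. At $\zeta=1$ it equals $F$. By Cauchy's estimate, the $k$th Taylor coefficient of $\zeta\mapsto\Phi(F_\zeta)$ is at most $e^{CL}\varrho^{-k}$ in modulus.

Truncate this series at degree $m=\lceil C'L\rceil$, with $C'$ large, and evaluate it at $\zeta=1$. Up to an error $\epsilon/(2T)$, the value $\Phi(F(t,u))$ equals

$$\sum_{i=0}^m\Phi_i\sum_{\substack{l^1,\dots,l^i\\ i+\|l^1\|_1+\dots+\|l^i\|_1\le m}}f_{l^1}(t,u)\cdots f_{l^i}(t,u). \tag{7}$$

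Since $\sum_l2^{-\|l\|_1}=3^{n_h}$, the number of terms is at most $2^m\sum_{i\le m}3^{in_h}\le e^{CL}$.

*Step 3: Passing to sigmoids.* Use the sample $\delta_k$ in the $k$th factor of each product in (7). By independence, the product becomes the expectation of a product of at most $mn_h$ functions $\chi(2^l(t-\cdot))$, with $|l|\le m$, applied to distinct coordinates of $X(u)$.

Each such function is the Fourier transform of a measure with total variation at most $C$ and first absolute moment at most $C2^m$. Take product measures, sum the terms of (7), integrate over $t$, and add $c_0$. After taking real parts, (6) yields a positive measure $\nu$ and a phase $\phi$ such that

$$\Big|q(u)-\int\mathbb E\cos\big(\xi^TX(u)+\phi(\xi)\big)\,\nu(d\xi)\Big|\le6\epsilon,\qquad\int(1+\|\xi\|_1)\,d\nu\le M:=e^{CL}. \tag{8}$$

Put $Y=2KM/\epsilon$. Let $f_\xi(y)$ equal $\cos(y+\phi(\xi))$ on $[-Y,Y]$, extended continuously by constants. Since $\Pr\{|\xi^TX(u)|>Y\}\le K\|\xi\|_1/Y$, using $f_\xi$ in (8) adds an error of at most $\epsilon$. Moreover,

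$$f_\xi(y)=f_\xi(-Y)+\int_{-Y}^Yf_\xi'(b)\,\mathbb I(y\ge b)\,db,\qquad|f_\xi'|\le1.$$

Replacing the indicator by $g(\kappa(y-b))$ changes this by at most $2/\kappa$. The choice $\kappa=2M/\epsilon$ adds one more $\epsilon$ after integration against $\nu$. Constants are multiples of $g(0)$. This proves (5) with $\|\Gamma\|\le M(2Y+2)\le e^{Cn}\epsilon^{-C}$. The construction of $\Gamma$ used neither $u$ nor the law of $\delta$. □

*Theorem 1:* Suppose that Assumption 1 holds. Let $0<\epsilon\le1/2$, $0<\eta<1$, $n\ge D(\epsilon/9)$, and

$$S\ge\big(d+\log(1/\eta)\big)\,e^{Cn}\epsilon^{-C}. \tag{9}$$

There is a randomized construction of a network (2), using at most $CS(n+\log(1/\epsilon))$ independent samples of $\delta$, for which $\sup_{\mathcal U}|\hat H_S-q|\le\epsilon$ with probability at least $1-\eta$.

*Proof (Theorem 1):* Apply Lemma 3 with $\epsilon/9$. If $\Gamma=0$, take the zero network. Otherwise draw $(\xi,c)$ from $|\Gamma|/\|\Gamma\|$, let $\sigma$ be the sign of $\Gamma$ there, and draw $\delta_1,\dots,\delta_m$ independently. The function $\xi^TX(u)+c$ is affine in $u$, so $\sigma g(\xi^TX(u)+c)$ is a random node. Average $S$ independent copies and multiply by $\|\Gamma\|$. By Lemma 1 and (9), the result is uniformly within $\epsilon/9$ of the integral in (5) with probability at least $1-\eta$. □

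*Corollary 1:* Suppose that Assumption 1 holds and that, for every $u$, the density of $\bar h(u,\delta)$ is at least $1/K$ on $|t-q(u)|\le1/K$. Let $0<\epsilon\le1/2$.

1) If $s\ge1$ and every $F(\cdot,u)$ has $\mathrm{Lip}(s)$ norm at most $K$ on this interval, then $d\exp(C\epsilon^{-1/s})$ nodes suffice for error $\epsilon$.
2) If every $F(\cdot,u)$ extends holomorphically to the disc $|t-q(u)|<1/K$, with modulus at most $K$, then $d\,\epsilon^{-C}$ nodes suffice.

*Proof (Corollary 1):* Choose $r$ small in terms of $K$ and $\alpha$. On $I$, the map $\tau\mapsto Q^\tau(u)$ is the inverse of $F(\cdot,u)$. In the first case, these inverses are bounded in $\mathrm{Lip}(s)$, and (P1) gives $D(\epsilon)\le C\epsilon^{-1/s}$. In the second case, they are holomorphic and uniformly bounded on $|\tau-\tau_0|\le2r$, and Taylor truncation gives $D(\epsilon)\le C\log(1/\epsilon)$. Apply Theorem 1. □

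*Remark 2:* The factor $d$ is necessary. Let $n_h=1$, let $\delta$ be standard normal, let $\mathcal U$ be the unit ball, and let $\alpha\ne1/2$. Then $q(u)$ is a nonzero multiple of $\sqrt{1+\|u\|_2^2}$. A ridge sum with $S<d$ is constant on some line through the origin, so its error is bounded below by a positive constant.

### B. Lower Bound From the Level Degree

Let $\mu$ be the probability density proportional to $\exp(-1/(1-x^2))$ on $(-1,1)$ and zero elsewhere. The functions $1$, $\mu'/\mu$, and $\mu''/\mu$ belong to $L^2(\mu)$. They are orthogonal, because $\int\mu'=\int\mu''=0$ and $\mu$ is even. Let $\Lambda\ge1$ bound their squared norms.

The ratio $\mu''/\mu=(6x^4-2)/(1-x^2)^4$ is bounded below. Hence there is $0<v_1\le1/(4\Lambda)$ such that

$$\mu_v=\mu+v\mu''$$

is a probability density for $0\le v\le v_1$. Write $\mathbb E_v$ for expectation when the coordinates of $u$ are independent with density $\mu_v$.

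*Lemma 4:* Let $0<\epsilon\le1$ and $d\ge\epsilon^{-2}$. Suppose that $|q|\le C_0$ on $[-1,1]^d$ and that a function $\Psi$ satisfies $|\mathbb E_vq-\Psi(v)|\le C_0/\sqrt d$ on $[0,v_1]$. If a ridge sum $H$ with $S\ge1$ terms is uniformly within $\epsilon$ of $q$ on the cube, then

$$S\ge\epsilon^24^{\,n_*-1},\qquad n_*=\deg_{2(C_0+1)\epsilon}(\Psi;[0,v_1]). \tag{10}$$

*Proof (Lemma 4):* Put $P(u)=\prod_i\mu(u_i)$. For subsets $A,B\subseteq\{1,\dots,d\}$ of size $k$, write $\partial_A=\prod_{i\in A}\partial_i$ and define the matrix

$$M^{(k)}_{A,B}=\int H\,\partial_A\partial_BP\,du.$$

Expanding the product density gives

$$\mathbb E_vH=\sum_{k=0}^dv^k\operatorname{tr}M^{(k)}. \tag{11}$$

For one term of $H$, the function $y\mapsto\int g_i(w_i^Tu)P(u-y)\,du$ is smooth and depends only on $w_i^Ty$. Its derivative $\partial_A\partial_B$ at zero is therefore $\prod_{j\in A}w_{ij}\prod_{j\in B}w_{ij}$ times a number independent of $A$ and $B$. Thus $\operatorname{rank}M^{(k)}\le S$.

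Next,

$$\frac{\partial_A\partial_BP}P=\prod_{j\in A\cap B}\frac{\mu''}\mu(u_j)\prod_{j\in A\triangle B}\frac{\mu'}\mu(u_j).$$

Distinct pairs $(A\cap B,A\triangle B)$ give orthogonal functions in $L^2(P)$. Each has squared norm at most $\Lambda^{2k}$ and arises from at most $4^k$ pairs $(A,B)$. Bessel's inequality bounds the Frobenius norm of $M^{(k)}$ by $(2\Lambda)^k(C_0+1)$. It follows that

$$|\operatorname{tr}M^{(k)}|\le\sqrt S\,\|M^{(k)}\|_F\le\sqrt S\,(2\Lambda)^k(C_0+1).$$

On $[0,v_1]$, truncating (11) at degree $n$ therefore costs at most $\sqrt S\,2^{-n}(C_0+1)$. Also, $|\mathbb E_vH-\Psi(v)|\le(C_0+1)\epsilon$. Hence $n_*\le\lceil\log_2(\sqrt S/\epsilon)\rceil$, which gives (10). □

*Theorem 2:* Let $I^+=[\tau_0-2r,\tau_0+2r]\subset(0,1)$, and let $\psi:I^+\to\mathbb R$ be increasing and bi-Lipschitz. There are constants $K,C$ and an interval $I^-\subset I^+$ centered at $\tau_0$ with the following property. For every $d$, some constraint with $n_h=1$ and $\mathcal U=[-1,1]^d$ satisfies Assumption 1 and

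$$D(\epsilon)\le\deg_\epsilon(\psi;I^+).$$

If $\epsilon\le1$ and $d\ge\epsilon^{-2}$, every ridge sum uniformly within $\epsilon$ of its quantile function has

$$S\ge\epsilon^24^{\,\deg_{C\epsilon}(\psi;I^-)-1}.$$

*Proof (Theorem 2):* Choose a distribution function $A$ with a bounded, compactly supported density, such that $A$ is quadratic with leading coefficient $\kappa>0$ on $\psi(I^+)+[-1,1]$. Put $m_0=\mathbb E_{v_1/2}u_1^2$. Take $\lambda>0$ so small that $\lambda\kappa<r$ and

$$F_0=\frac{\psi^{-1}-\lambda A-\lambda\kappa m_0}{1-\lambda}$$

is increasing on $\psi(I^+)$ with values in $(0,1)$. Extend $F_0$ to a distribution function with a bounded, compactly supported density.

With probability $1-\lambda$, let $h_1=b$ with $b\sim F_0$. With probability $\lambda$, let $h_1=\pm u_i+b$, where the sign and the index are uniform, $b\sim A$, and all three are independent. Assumption 1 holds uniformly in $d$. For $t\in\psi(I^+)$, one has $\frac12(A(t-u_i)+A(t+u_i))=A(t)+\kappa u_i^2$, and so

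$$F(t,u)=\psi^{-1}(t)+\lambda\kappa\big(\|u\|_2^2/d-m_0\big). \tag{12}$$

Thus $Q^\tau(u)=\psi(\tau-\lambda\kappa(\|u\|_2^2/d-m_0))$ on $I$, which bounds $D(\epsilon)$.

Under $\mathbb E_v$, the variable $\|u\|_2^2/d-m_0$ has mean $2v-v_1$ and variance at most $1/d$. Lemma 4 applies with $\Psi(v)=\psi(\tau_0-\lambda\kappa(2v-v_1))$. Take $I^-=[\tau_0-\lambda\kappa v_1,\tau_0+\lambda\kappa v_1]$. □

*Remark 3:* For $s\ge1$, take $\psi(\tau)=\tau+(\tau-\tau_0)_+^s$. By (12), the constraint satisfies the first case of Corollary 1. By (P3), it needs $\exp(c\epsilon^{-1/s})$ nodes when $\epsilon$ is small and $d\ge\epsilon^{-2}$. The power $1/s$ in Corollary 1 is therefore optimal.

### C. Characterization for Additive Noise

The law in Theorem 2 was designed for the purpose. The next result prescribes the noise in advance.

*Assumption 2:* Let $n_h=1$, $\mathcal U=[-1,1]^d$, and $h_1=a^Tu+b+e$, where $\|a\|_1+|b|\le R$ almost surely. The noise $e$ is independent of $(a,b)$, has a finite mean, and has a positive, bounded, continuous density. Its distribution function is $G$.

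Such constraints also satisfy Assumption 1 of [5]. Let $S_G(d,\epsilon,R)$ be the least $S$ such that, for every admissible law of $(a,b)$, some network (2) is uniformly within $\epsilon$ of $q$.

*Theorem 3:* Fix $\alpha$ and a noise law as in Assumption 2. Constants may depend on $\alpha,G,R,s$, and upper bounds are meant for all $d\ge1$ and $0<\epsilon\le1/2$.

1) $G$ is real analytic if and only if $S_G\le(d/\epsilon)^C$ for every $R$. In that case, $S_G\le d\,\epsilon^{-C}$.
2) For noninteger $s>1$, $G$ is locally in $\mathrm{Lip}(s)$ if and only if $S_G\le d^C\exp(C\epsilon^{-1/s})$ for every $R$.
3) For Laplace noise, sufficiently large $R$, sufficiently small $\epsilon$, and $d\ge\epsilon^{-2}$,
$$\exp(c\epsilon^{-1/2})\le S_G(d,\epsilon,R)\le d\exp(C\epsilon^{-1/2}).$$

All three statements remain true when ridge sums replace sigmoid networks.

*Proof (Theorem 3):* One has $F(t,u)=\mathbb E\,G(t-a^Tu-b)$ and $|q(u)-G^{-1}(\tau_0)|\le R$. Thus $F(\cdot,u)$ inherits the local regularity of $G$ and a local lower bound on its density, uniformly in $u$, $d$, and the law of $(a,b)$. Corollary 1 gives all the upper bounds, with $s=2$ for Laplace noise. The converses are proved for ridge sums.

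*Step 1: Choosing offsets.* Let $A=G*\mu$, which is smooth, and put $v_0=v_1/2$. The function

$$Z=A+v_0A''-\tau_0=G*\mu_{v_0}-\tau_0$$

is strictly increasing and changes sign. There are $x_1,x_2$ with

$$Z(x_1)<0<Z(x_2),\qquad\frac{A''(x_1)}{Z(x_1)}\ne\frac{A''(x_2)}{Z(x_2)}.$$

Otherwise $A''/Z$ would be constant away from the zero of $Z$. Its limit at $+\infty$ is zero, so $A''$ would vanish identically, which is impossible for a distribution function.

Choose $p\in(0,1)$ with $pZ(x_1)+(1-p)Z(x_2)=0$, and put $B(t)=pA(t+x_1)+(1-p)A(t+x_2)$. Then

$$B(0)+v_0B''(0)=\tau_0,\qquad B''(0)\ne0. \tag{13}$$

*Step 2: Constructing the constraints.* Fix $x_0\in\mathbb R$ and $\lambda\in[0,1)$. With probability $\lambda$, let $(a,b)=(0,-x_0)$. Otherwise let $a$ be a uniformly chosen coordinate vector and, independently, let $b$ equal $-x_1$ or $-x_2$ with probabilities $p$ and $1-p$. This law is admissible for $R=1+\max_i|x_i|$, and

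$$\mathbb E_vF(t,u)=\lambda G(t+x_0)+(1-\lambda)\big(B(t)+vB''(t)\big). \tag{14}$$

Let $\Psi_\lambda(v)$ be the unique $t$ at which (14) equals $\tau_0$. It does not depend on $d$. Both $q(u)$ and $\Psi_\lambda(v)$ lie within $R$ of $G^{-1}(\tau_0)$, where $\partial_tF\ge c$. Hence

$$c\,|q(u)-\Psi_\lambda(v)|\le|F(\Psi_\lambda(v),u)-\tau_0|.$$

Under $\mathbb E_v$, the variable $F(\Psi_\lambda(v),u)$ is an average of $d$ independent variables in $[0,1]$ with mean $\tau_0$. Therefore $|\mathbb E_vq-\Psi_\lambda(v)|\le C/\sqrt d$. By Lemma 4, for $d\ge\epsilon^{-2}$,

$$\deg_{C\epsilon}(\Psi_\lambda;[0,v_1])\le1+\log_2\big(\sqrt{S_G(d,\epsilon,R)}/\epsilon\big). \tag{15}$$

*Step 3: Recovering the noise.* Near $t=0$, (13) allows $V_\lambda(t)$ to be defined by

$$\lambda G(t+x_0)=\tau_0-(1-\lambda)\big(B(t)+V_\lambda(t)B''(t)\big). \tag{16}$$

Since $V_0(0)=v_0$, one has $V_\lambda(0)\in(0,v_1)$ for all small $\lambda\ge0$. Only such $\lambda$ are used below. Then $\Psi_\lambda(V_\lambda(t))=t$ near zero. Both functions are continuously differentiable, $V_\lambda$ by (16) and $\Psi_\lambda$ by the implicit function theorem. They are thus mutually inverse local diffeomorphisms.

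Assume the width bound in statement 2, and take $d=\lceil\epsilon^{-2}\rceil$ in (15). By (P2), $\Psi_\lambda$ is locally in $\mathrm{Lip}(s)$, and hence so is $V_\lambda$. Since $B$ is smooth, (16) with $\lambda>0$ shows that $G$ is in $\mathrm{Lip}(s)$ near $x_0$. The point $x_0$ was arbitrary.

Assume the width bound in statement 1. The same argument shows that $V_\lambda$ is analytic near zero. For $\lambda=0$, (16) is the linear differential equation $V_0B''+B=\tau_0$. Its leading coefficient is analytic and nonzero, so $B$ is analytic near zero. Now (16) with $\lambda>0$ shows that $G$ is analytic near $x_0$.

For Laplace noise, take $\lambda>0$ and let $x_0$ be its center. The function $G$ is continuously differentiable and smooth up to $x_0$ from each side, while $G''$ jumps there. By (16) and inversion, $\Psi_\lambda$ has the same properties at $v_*=V_\lambda(0)$. Near $v_*$ it is therefore a nonzero multiple of $(v-v_*)_+^2$ plus a function in $\mathrm{Lip}(3)$. The latter has degree $O(\epsilon^{-1/3})$ by (P1), so (P3) gives $\deg_\epsilon(\Psi_\lambda;[0,v_1])\ge c\epsilon^{-1/2}$. Inequality (15) completes the proof. □

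## IV. Proposed Algorithm for PCPs

Under Assumption 1, the proof of Theorem 1 gives the following procedure. It requires $K$, $r$, a bound $n\ge D(\epsilon/9)$, and access to samples.

1) Construct $m$ and $\Gamma$ as in Lemma 3 with accuracy $\epsilon/9$, and choose $S$ according to (9).
2) For each node $i$, draw $(\xi,c)$ from $|\Gamma|/\|\Gamma\|$, record the sign $\sigma_i$ of $\Gamma$ there, and draw fresh samples $\delta_1,\dots,\delta_m$.
3) Set
$$w_i=\sum_{j,k}\xi_{jk}a_j(\delta_k),\qquad c_i=c+\sum_{j,k}\xi_{jk}b_j(\delta_k),\qquad\beta_i=\sigma_i\|\Gamma\|/S.$$
4) Minimize $J(u)$ over $\mathcal U$ subject to $\hat H_S(u)\le-\epsilon$.

With probability at least $1-\eta$,

$$\{u\in\mathcal U\mid q(u)\le-2\epsilon\}\subseteq\{u\in\mathcal U\mid\hat H_S(u)\le-\epsilon\}\subseteq\{u\in\mathcal U\mid q(u)\le0\}.$$

On this event, every feasible point of step 4 is feasible for (1). A global minimizer costs no more than any decision with $q(u)\le-2\epsilon$.

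The hidden weights are random, as in the extreme learning machine [22] used in [5]. Here they are linear combinations of sampled constraint vectors, and no samples of the decision variable are needed.

## V. Application to IPMs

### A. Neural IPM With Random Coefficients

An IPM assigns an interval of outputs to each regression vector $\varphi$ [23]. Consider the model

$$y=\theta^T\varphi+\theta_0+e,\qquad\varphi\in[-1,1]^d,$$

where $(\theta,\theta_0,e)$ satisfies Assumption 2. Call an interval $[\hat H^-(\varphi),\hat H^+(\varphi)]$, with endpoints of the form (2), *$\epsilon$-calibrated* if each of its two tail probabilities is within $\epsilon$ of $\alpha/2$ for every $\varphi$.

The density of $y$ is bounded above, and it is bounded below on compact sets, uniformly in $\varphi$. For small $\epsilon$, calibration is therefore equivalent, up to constant factors in $\epsilon$, to uniform approximation of the quantiles at levels $\alpha/2$ and $1-\alpha/2$. Theorem 3 applies to each endpoint.

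### B. Results and Discussion

Table I lists the resulting worst-case bounds for small $\epsilon$. The lower bounds assume that $R$ is sufficiently large.

**TABLE I. Hidden Nodes at Accuracy $\epsilon$**

| Noise law | Probability function | Calibrated endpoint |
|---|---|---|
| Gaussian or logistic | $O(d/\epsilon^2)$ | at most $d\,\epsilon^{-C}$ |
| Any nonanalytic law in Assumption 2 | $O(d/\epsilon^2)$ | not polynomial in $d$ and $1/\epsilon$ |
| Laplace, with $d\ge\epsilon^{-2}$ | $O(d/\epsilon^2)$ | between $e^{c/\sqrt\epsilon}$ and $d\,e^{C/\sqrt\epsilon}$ |

The lower bounds apply to every training method and every sample size. They concern the *values* of the quantile in the uniform norm, which is the approximation considered in [5] and the one an interval endpoint requires. When only the feasible domain is needed, the probability function remains available at polynomial width.

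The constants have not been optimized, and no numerical performance is claimed. The results do not cover a growing number of components $n_h$, and they do not determine the optimal width when $d<\epsilon^{-2}$.

## VI. Conclusion

For linear probabilistic constraints with a fixed number of components and bounded densities and first moments, a single hidden layer approximates the quantile function with width linear in the dimension, polynomial in $1/\epsilon$, and exponential in the level degree. In high dimension, the exponential dependence is necessary in the worst case. Under the additive model of Assumption 2, passing from the probability to the quantile preserves polynomial worst-case width exactly when the noise density is real analytic.
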